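# Wide and Narrow Buffers: A Short Proof of the Approximation Theorem for Polyhedron Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polyhedron Attention Module (PAM) of Zhu, Dou, Wang, Lu and Bi is an oblique tree whose splits have overlapping buffers. Their main theorem bounds the number of parameters needed to approximate a Sobolev ball uniformly. Its proof builds a PAM that multiplies, and inserts copies of it into an earlier construction based on a partition of unity. We give a direct proof from two observations about a single node: a wide buffer performs one step of Horner's rule, and a narrow buffer joins two approximations within the same error tolerance. The only approximation result we use is Taylor's formula. The proof covers every dimension, smoothness order and accuracy, stays within the original parameter bound, and produces one PAM acting on the raw input.

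## 1 Introduction

Approximating a smooth function by polynomial pieces takes two operations: forming each polynomial, and switching between them. One node of a soft tree can do either. The node combines the outputs of its children as $gG_1+(1-g)G_2$, where the gate $g$ is a ramp with values in $[0,1]$. As a simple example, on $0\le x\le1$ the nearly flat gate $g=\delta x$, with constant children $G_1=3/\delta$ and $G_2=5$, gives $3x+5-5\delta x$. As $\delta\to0$, this node multiplies and adds. With a steep gate, it instead chooses between its children.

Zhu et al. [1] introduced PAM, a tree model with such gates, to learn feature interactions. Their main quantitative result [1, Theorem 4] gives an explicit bound of order $\epsilon^{-p/n}$ on the parameters needed to approximate the unit ball of $\mathcal W^{n,\infty}([0,1]^p)$ within $\epsilon$. They obtain a product of $p+n-1$ inputs from a signed sum over $2^{p+n-1}$ leaves, and refer to earlier work for the rest. That argument goes back to Yarotsky [2, Theorem 1]. It builds a partition of unity from trapezoids, bounds the overlaps of their supports, and expands the localized Taylor polynomials into products. Each product then needs its own multiplier, fed with precomputed trapezoid values, and an output layer adds the results. We know of no other earlier proof of the theorem.

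The ingredients of our proof have precedents. Taylor expansion on a grid is classical and is also used in [2]. The node recursion is that of hierarchical mixtures of experts [3]. Jiang and Tanner [4] use gates that approach the indicators of cells, and Mendes and Jiang [5] combine this with polynomial experts. Those results are in integral norms or Kullback–Leibler divergence, whereas we need a uniform bound with affine values only. Horner's rule has been used to represent polynomials in other architectures [6, 7]. Offsetting a small inner weight by a large outer one is a familiar device in neural network approximation [8]. Our contributions are as follows:

- We show that one wide buffer performs both the multiplication and the addition in Horner's rule, so that a polynomial costs one leaf per coefficient. This replaces the multiplier, the expansion into products and the output layer.
- We join pieces two at a time, using only continuity. This replaces the trapezoid partition of unity and the overlap estimate.
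- We deduce [1, Theorem 4] in full, for a single PAM. The same recursion also gives [1, Theorem 3], on ReLU networks, for every input distribution.

## 2 Motivation - Reinterpreting PAM

A PAM is built on a finite binary tree. Each internal node $i$ has a normal vector $W_i\neq0$, an offset $b_i$ and a buffer parameter $U_i>0$. Each node $v$ has an affine value function $V_v$. The output is

$$
f_{PAM}(\mathbf x)=\sum_v a_v(\mathbf x)V_v(\mathbf x),\qquad
a_v(\mathbf x)=\prod_{i}\max\big(\min(\pm(W_i\mathbf x+b_i)+U_i,\,2U_i),\,0\big). \tag{1}
$$

The product runs over the proper ancestors of $v$, with sign $+$ if $v$ is in the left subtree of $i$ and $-$ otherwise. These are Eqs. 4 and 9 of [1]. The variant in their Eq. 7 divides each factor by $\|W_i\|$, which only rescales the values.

Set every $U_i=\frac12$ and give the internal nodes value zero. Write

$$\sigma(t)=\max(\min(t,1),0),\qquad h_i(\mathbf x)=W_i\mathbf x+b_i+\tfrac12 .$$

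We call $h_i$ the *split* at $i$. It can be any nonconstant affine function, and its buffer $\{0<h_i<1\}$ has width $1/\|W_i\|$. The two factors at $i$ in Eq. 1 are now $\sigma(h_i)$ and $\sigma(1-h_i)=1-\sigma(h_i)$.

From here on, a *tree* means a shape, and its *outputs* are the functions obtained by choosing its splits and leaf values. Outputs are continuous, and a scalar multiple of an output is again an output. Let $T_1\vee T_2$ be the tree with left subtree $T_1$ and right subtree $T_2$. By Eq. 1, its outputs are

$$
G=\sigma(h)\,G_1+(1-\sigma(h))\,G_2, \tag{2}
$$

where $G_j$ is any output of $T_j$ and $h$ is any split.

**Counting parameters.** A tree with $L$ leaves has $2L-1$ nodes, each carrying one affine function, either a split or a value. We count all their coefficients, including zeros, and the shared $U$. The total is

$$
(p+1)(2L-1)+1\le 2(p+1)L. \tag{3}
$$

The trees in [1] are complete. To complete one of ours, add descendants that have value zero and reuse an existing hyperplane, and let the former leaves keep their values. This changes neither the output in Eq. 1 nor the parameters. The proof in [1, Appendix F] likewise shares hyperplanes and does not count fixed values. Appendix E shows that a single PAM cannot meet the bound without some such convention.

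## 3 The Proposed Construction

### 3.1 Generating polynomials via wide buffers

With $h=\delta x_q$ and a rescaled left child, Eq. 2 tends to $x_qG_1+G_2$ as $\delta\to0$. Repeating this step gives every polynomial.

**Lemma 1** *For $0\le q\le p$ and $d\ge0$, there is a tree $H_{q,d}$ with $\binom{q+d}{q}$ leaves such that every polynomial of degree at most $d$ in $x_1,\dots,x_q$ is a uniform limit on $[0,1]^p$ of outputs of $H_{q,d}$.*

### 3.2 Joining pieces via narrow buffers

Fix $\epsilon>0$. We say that a tree *fits* $f$ on a compact axis-parallel box $B$ if one of its outputs satisfies $|G-f|<\epsilon$ throughout $B$.

**Lemma 2** *Let $f$ be continuous on $B$, and let the hyperplane $x_i=t$ cut $B$ into boxes $B_1=B\cap\{x_i\ge t\}$ and $B_2=B\cap\{x_i\le t\}$. If $T_1$ fits $f$ on $B_1$ and $T_2$ fits $f$ on $B_2$, then $T_1\vee T_2$ fits $f$ on $B$.*

The proofs are in Appendixes A and B.

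## 4 Theoretical Justification - Approximation Theorems

**Definition 1 (Sobolev ball)** *For positive integers $n$ and $p$, $F_{n,p}$ is the set of functions on $[0,1]^p$ whose weak partial derivatives of orders $0,\dots,n$ all have $L^\infty$ norm at most $1$.*

As usual, we identify $f\in F_{n,p}$ with its $C^{n-1}$ representative. Its partial derivatives of orders $0,\dots,n-1$ are $1$-Lipschitz for the $\ell_1$ norm.

The first theorem is [1, Theorem 3] without the assumptions of bounded input and bounded density. It is independent of the main theorem, which follows it. The proofs are in Appendixes C and D.

**Theorem 1** *For every ReLU-activated plain network $f_{DNN}$, there are PAMs $G_\delta$, $\delta>0$, on one tree such that $\Pr(G_\delta(\mathbf x)=f_{DNN}(\mathbf x))\to1$ as $\delta\to0$, under every distribution of $\mathbf x$.*

**Theorem 2 (main theorem; cf. [1, Theorem 4])** *Let $p,n$ be positive integers, let $\epsilon\in(0,1)$, and put $N=\lceil(\frac{n!}{2^pp^n}\frac\epsilon2)^{-1/n}\rceil$. There is a PAM, on a tree depending only on $p,n,\epsilon$, that can approximate every $f\in F_{n,p}$ with $L^\infty$ error less than $\epsilon$. Its number of parameters is at most*

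$$
2\binom{p+n-1}{p}(N+1)^p\;\le\;2p^n(N+1)^p(p+n-1).
$$

**Remark 1** *The right side is the bound in [1]. The splits can also be chosen independently of $f$, with constant leaf values that depend linearly on $f$ (Appendix E). As in [1], the magnitudes of the parameters are not restricted.*

## 5 Conclusions and Future Work

The approximation theorem for PAM follows from Taylor's formula and the two extreme settings of one node. Wide buffers build the local polynomials, and narrow buffers join them. Both steps use large weights, so it would be interesting to determine how many leaves are needed when all parameters must stay bounded.

# Appendixes

Appendixes A, B and D make up the whole proof of the main theorem. Below, $\|\cdot\|_\infty$ is the maximum norm on $[0,1]^p$.

## A Proof of Lemma 1

**Proof:** We use induction on $q+d$. If $q=0$ or $d=0$, the polynomial is constant and one leaf suffices. Otherwise let $H_{q,d}=H_{q,d-1}\vee H_{q-1,d}$, which has $\binom{q+d}{q}$ leaves by Pascal's rule.

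Write the polynomial as $P=x_qQ+R$, where $Q$ has degree at most $d-1$, and $R$ has degree at most $d$ and does not involve $x_q$. Let $G_1$ and $G_2$ be outputs of the two subtrees. Apply Eq. 2 to $G_1/\delta$ and $G_2$, with $h=\delta x_q$ and $0<\delta\le1$. On the cube $\sigma(h)=\delta x_q$, so $G=x_qG_1+(1-\delta x_q)G_2$ and

$$
\|G-P\|_\infty\le\|G_1-Q\|_\infty+\|G_2-R\|_\infty+\delta\|G_2\|_\infty .
$$

By induction, we can choose $G_1$ and $G_2$ to make the first two terms arbitrarily small. Then choose $\delta$ to make the third small. $\square$

## B Proof of Lemma 2

**Proof:** Choose outputs $G_j$ of $T_j$ with $|G_j-f|<\epsilon$ on $B_j$. By compactness and the continuity of $G_2-f$, the inequality for $G_2$ persists on $B\cap\{x_i\le t+\delta\}$ for some $\delta>0$.

Take $h=(x_i-t)/\delta$ in Eq. 2. Then $G_1$ has positive weight only where $x_i>t$, and $G_2$ only where $x_i<t+\delta$. So at each $\mathbf x\in B$, the output is a convex combination of numbers at distance less than $\epsilon$ from $f(\mathbf x)$. $\square$

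## C Proof of Theorem 1

We unfold the network into a tree, as in [9] and [1, Appendixes B and E], but place each buffer on one side of its hyperplane.

**Proof:** Visit the ReLU units layer by layer. Once each earlier unit is declared on (the identity) or off (zero), the input of the next unit is an affine function $z$ of $\mathbf x$. If $z$ is constant, record the unit's state and continue. Otherwise create a node with split $z/\delta$, declaring the unit on in the left subtree and off in the right. When all states are declared, the network is affine, and we take it as the leaf value.

Fix $\mathbf x$. For all sufficiently small $\delta$, each of the finitely many nodes has $\sigma(z(\mathbf x)/\delta)=\mathbb 1(z(\mathbf x)>0)$. Eq. 2 then follows the true activation states, so $G_\delta(\mathbf x)=f_{DNN}(\mathbf x)$. Dominated convergence finishes the proof. $\square$

## D Proof of Theorem 2

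**Proof:** Put $M=\lceil N/2\rceil$ and $K=\binom{p+n-1}{p}$. Divide $[0,1]^p$ into $M^p$ closed cubic cells of side $1/M$.

**One cell.** Let $f\in F_{n,p}$, and let $P$ be its Taylor polynomial of degree $n-1$ at the center $\mathbf c$ of a cell. A point $\mathbf c+\mathbf u$ of the cell has $\|\mathbf u\|_1\le p/(2M)\le p/N$. By the chain rule, the $(n-1)$-th derivative of $s\mapsto f(\mathbf c+s\mathbf u)$ is Lipschitz with constant $\|\mathbf u\|_1^n$. Taylor's formula and the definition of $N$ give

$$
|f-P|\le\frac{(p/N)^n}{n!}\le\frac{\epsilon}{2^{p+1}}<\epsilon\quad\text{on the cell.}
$$

By Lemma 1, the tree $H_{p,n-1}$, which has $K$ leaves, fits every $f\in F_{n,p}$ on this cell.

**The whole cube.** A box made of $k>1$ cells is cut by some grid hyperplane into two smaller such boxes. By Lemma 2 and induction on $k$, one tree with $kK$ leaves fits every $f\in F_{n,p}$ on that box. For the whole cube, this tree has $KM^p$ leaves.

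**The count.** Since $p+1\le2^p$ and $2M\le N+1$, Eq. 3 bounds the number of parameters by

$$
2(p+1)KM^p\le2K(2M)^p\le2K(N+1)^p .
$$

Finally, $K$ is the number of monomials of degree less than $n$ in $p$ variables, so

$$K\le1+p+\dots+p^{n-1}\le np^{n-1}\le p^n(p+n-1).\qquad\square$$

## E Details of Remark 1 and the Counting Convention

Neither point below is needed for Theorem 2.

**Splits independent of $f$.** Call a family of outputs indexed by $f\in F_{n,p}$ *uniform* if its splits do not depend on $f$, and its leaf values are constants that are linear in $f$ and bounded over $F_{n,p}$.

The coefficients of each Taylor polynomial are linear in $f$ and bounded. In Appendix A this property passes from $P$ to $Q$ and $R$. By induction, $G_1$ and $G_2$ can be taken uniform, with arbitrarily small errors for all $f$ at once. Then $\sup_f\|G_2\|_\infty<\infty$, so one $\delta$ serves every $f$. This gives a uniform family with error at most $\epsilon/2$ on each cell.

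In Appendix B, the functions $G_2-f$ are then equicontinuous, because $f$ is $1$-Lipschitz and $G_2$ is a combination of fixed continuous functions with bounded coefficients. So at each join, one $\delta$ keeps the supremum of the error over all $f$ below $\epsilon$, and the joined family is uniform.

**Why padding cannot be counted.** Take $p=1$ and $\epsilon=4/n!$ with $n$ large. Then $N=1$ and the bound in [1] is $4n$. Suppose that a complete tree were charged at least one parameter for every split. It would have at most $4n$ splits and $D=O(\log n)$ levels. Each split contributes at most two breakpoints, so the output would be a polynomial of degree at most $D$ on some subinterval of $[0,1]$ of length $1/(8n+1)$.

On that interval, take the finite difference of order $D+1$ with step $s=1/((8n+1)(D+1))$. It vanishes on the polynomial, and it is at least $e^{-1}s^{D+1}$ on $e^{x-1}\in F_{n,1}$. The error would therefore be at least $e^{-1}(s/2)^{D+1}=e^{-O(\log^2n)}$, which exceeds $\epsilon$ for large $n$.
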